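# Necessary and sufficient conditions for costate regularity in linear-quadratic optimal control problems with joint control and state constraints

Claude

*Autonomous unpublished manuscript*

This paper determines how far the dual condition (E) of Han, Camlibel, Pang and Heemels can be weakened. The setting is theirs: a convex linear-quadratic (LQ) problem with constant matrices, Lipschitz continuous data, mixed polyhedral constraints and a primal recession condition. We introduce a weaker matrix condition (E\*), which admits a class of pure state constraints. Under (E\*), every feasible problem has an optimal solution whose costate is Lipschitz continuous except for a possible jump at the terminal time, and their time-stepping scheme converges along subsequences to such solutions. Neither a Slater point nor independence of the active constraints is needed. We show by construction that both conditions are exact for every system whose constraint inequalities hold strictly at some point. If (E) fails, there are smooth data for which no costate is absolutely continuous on the whole horizon. If (E\*) fails, there are smooth data for which the costate must jump at an interior time. Finally, in a strictly convex example violating (E\*), the scheme converges to a nonoptimal trajectory.

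**Keywords:** linear-quadratic optimal control; mixed constraints; costate regularity; differential variational inequalities; time-stepping methods

## 1. Introduction

The regularity of the costate governs both the form of the optimality conditions of a control problem and the behaviour of its discretizations. When the costate is absolutely continuous, the optimality conditions of an LQ problem with polyhedral constraints form a differential affine variational inequality (DAVI). Han, Camlibel, Pang and Heemels [8] solved this DAVI constructively, by a scheme that covers both backward Euler time stepping and the discretization used in model predictive control. Their analysis rests on a dual condition (E). In their concluding section they ask whether weaker conditions give the same regularity and convergence, and what happens for pure state constraints that violate (E).

We answer the regularity question for conditions that are to work for all initial states, linear cost terms and forcing terms. A nonnegative combination of the constraints $Cx+Du+f\ge0$ in which $u$ cancels is an implied state constraint. Condition (E) says that the control has no influence on any implied constraint. Our condition (E\*) says that whenever the control influences one, some direction in $\ker D$ acts on its first derivative. Assume convexity, the primal condition of [8], and $Cx+Du+f>0$ at some point. Then exactly one of three cases occurs.

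| Matrices | Costate |
|---|---|
| (E) holds | Can be chosen Lipschitz on $[0,T]$ for all feasible data |
| (E\*) holds and (E) fails | Can be chosen Lipschitz on $[0,T)$ for all feasible data, but must jump at $T$ for some smooth data |
| (E\*) fails | Must jump at $T/2$ for some smooth data |

Section 2 reviews earlier work. Section 3 states the problem and the assumptions, and Section 4 contains the polyhedral estimates. Section 5 gives the main theorem and constructs the examples. Sections 6 and 7 analyse the numerical scheme and thereby prove the existence part of the theorem.

## 2. Literature review and summary of contributions

It is classical that state constraints can make the costate jump; see the survey [9]. Hager [7] proved Lipschitz continuity for strongly convex problems under a linear independence condition on the active constraints. Galbraith and Vinter [6], and then Shvartsman and Vinter [14], weakened this to positive linear independence. Bonnans and Hermant [2] treated mixed and pure state constraints together under linear independence. These hypotheses are imposed along an optimal trajectory. The results cover nonlinear problems, which we do not consider.

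For mixed constraints that fail the usual regularity assumptions, Dmitruk and Osmolovskii [3] obtained a minimum principle with costates of bounded variation. Weak constraint qualifications are studied in [11,12]. Becerril and Cortez [1] recently gave sufficient conditions for an absolutely continuous costate when regularity fails at the endpoints. We know of no earlier necessary and sufficient condition for the class of problems in [8].

Several of our tools have precedents. Dontchev and Hager [4,5] derived Lipschitz continuity from the Euler discretization under an independence condition. The use of specially chosen discrete multipliers is taken from [8]. Condition (E\*) combines the controllability test of [8] with a test modulo the normals of the control constraints, in the spirit of [6]. Lemma 4.1 is a homogeneous form of the arguments of Hoffman [10] and Robinson [13]. Our proofs use no theorem of [8].

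The contributions are as follows.

- We extend the existence and convergence theory of [8] from (E) to (E\*), allowing one multiplier atom at $T$. The control weight may be singular, and plain feasibility replaces the existence of a smooth feasible pair.
- We construct counterexamples for every system that violates (E) or (E\*) and whose constraint inequalities hold strictly somewhere. The constructions leave the matrices and the constraint polyhedron unchanged.
- We give one problem violating (E\*) on which every member of the unified family of schemes converges to a wrong limit.

## 3. The LQ optimal control problem

We seek an absolutely continuous $x:[0,T]\to\mathbb R^n$ and an integrable $u:[0,T]\to\mathbb R^m$ to

$$
\begin{aligned}
\text{minimize}\quad &V(x,u)\triangleq c^{\mathrm T}x(T)+\tfrac12x(T)^{\mathrm T}Sx(T)+\int_0^T\Big[p^{\mathrm T}x+q^{\mathrm T}u+\tfrac12(x,u)^{\mathrm T}\Xi\,(x,u)\Big]dt\\
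\text{subject to}\quad &x(0)=\xi,\qquad \dot x=Ax+Bu+r,\qquad Cx+Du+f\ge0\quad\text{a.e.}
\end{aligned}\tag{1}
$$

Here $\Xi=\begin{bmatrix}P&Q\\Q^{\mathrm T}&R\end{bmatrix}$, $f\in\mathbb R^\ell$, and $(x,u)$ is a stacked column vector. The horizon, the constant matrices and $f$ are fixed. By the *data* we mean $(\xi,c,p,q,r)$.

### 3.1 *Model assumptions*

Let $\mathcal R=\operatorname{im}[B\ AB\ \cdots\ A^{n-1}B]$ be the controllable subspace. Define the polyhedral cones

$$
\begin{aligned}
\mathcal N&\triangleq\{\nu\ge0\mid D^{\mathrm T}\nu=0\},\\
\mathcal N_1&\triangleq\{\nu\in\mathcal N\mid B^{\mathrm T}C^{\mathrm T}\nu\in\operatorname{im}D^{\mathrm T}\},\\
\mathcal N_0&\triangleq\{\nu\in\mathcal N\mid C^{\mathrm T}\nu\in\mathcal R^\perp\}.
\end{aligned}
$$

Clearly $\mathcal N_0\subseteq\mathcal N_1\subseteq\mathcal N$. By continuity, every feasible state trajectory satisfies

$$
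\nu^{\mathrm T}(Cx(t)+f)\ge0\qquad\text{for all }\nu\in\mathcal N\text{ and all }t\in[0,T].\tag{2}
$$

Conditions (A)–(E) below are those of [8].

- (A) $S$ and $\Xi$ are symmetric positive semidefinite.
- (B) $p$, $q$ and $r$ are Lipschitz continuous.
- (C) There is a feasible pair with $x$ continuously differentiable and $u$ continuous.
- (D) $[Ru=0,\ Du\ge0]$ implies $u=0$.
- (E) $\mathcal N=\mathcal N_0$.
- (E\*) $\mathcal N_1=\mathcal N_0$.
- (G) There are vectors $x^{\rm s},u^{\rm s}$ with $Cx^{\rm s}+Du^{\rm s}+f>0$.

Condition (G) does not involve the dynamics, and it is used only in the counterexamples of Section 5.

We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for a vector of ones, $D_I$ for the rows of $D$ indexed by $I$, and $\Pi$ for the orthogonal projector onto $\ker D$. The letter $K$ denotes constants that may change from line to line. These, and the constants in $O(\cdot)$, never depend on the step size or the time index.

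### 3.2 *On condition (E\*)*

Condition (E\*) requires finitely many linear functions to vanish on $\mathcal N_1$, so it can be checked by linear programming. The following examples illustrate it.

- If $D=0$ and $\operatorname{im}B=\mathcal R$, then (E\*) holds for every $C$. One instance is $\dot x_1=u$, $\dot x_2=r_2$, $0\le x_1\le x_2$. Here (E) fails. At any time when $x_2$ vanishes, strict feasibility and positive linear independence fail too.
- For $\dot x_1=u_1$, $\dot x_2=u_2$, $0\le u_2\le x_1$, condition (E\*) holds and (E) fails.
- For $\dot x=u+r$, $x\ge0$, $|u|\le1$, condition (E\*) fails. It also fails for a position constraint on a double integrator.

## 4. Preliminaries

### 4.1 *Bounds on polyhedral cones*

Hoffman's theorem [10] states that for each matrix $H$ there is a $K$ such that

$$
\operatorname{dist}(z,\{z'\mid Hz'\ge0\})\le K|\max(0,-Hz)|\qquad\text{for all }z.
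$$

**Lemma 4.1.** *Let $\mathcal C$ be a finite union of polyhedral cones, and let $L,L'$ be linear maps. If $z\in\mathcal C$ and $Lz=0$ imply $L'z=0$, then $|L'z|\le K|Lz|$ on $\mathcal C$.*

*Proof.* Given $z$ in one of the cones, Hoffman's theorem gives $z_0$ in the same cone with $Lz_0=0$ and $|z-z_0|\le K|Lz|$. Then $L'z=L'(z-z_0)$. ∎

**Lemma 4.2.** *Under (A) and (D),*

$$
|u|\le K(|Ru|+|s-Du|)\qquad\text{if }s\ge0,\tag{3}
$$

$$
|u|\le K(|Ru-D^{\mathrm T}\mu|+|s-Du|)\qquad\text{if }0\le\mu\perp s\ge0.\tag{4}
$$

*Proof.* If the right side of (3) vanishes, then $u=0$ by (D). If that of (4) vanishes, then $u^{\mathrm T}Ru=\mu^{\mathrm T}s=0$ and $Du\ge0$, so again $u=0$. Complementary pairs form a finite union of polyhedral cones, so Lemma 4.1 applies in both cases. ∎

Call an index set *reduced* if no nonzero element of $\mathcal N_0$ is supported in it. Call a nonnegative vector reduced if its support is reduced.

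**Lemma 4.3.** *Every $\mu\ge0$ can be written as $\mu=\nu_0+\nu+\beta$, where $\nu_0\in\mathcal N_0$, $\nu\in\mathcal N$, $\beta\ge0$, the vector $\nu+\beta$ is reduced, and $|\beta|\le K|D^{\mathrm T}\beta|$. Under (E\*), also $|\nu|\le K|\Pi B^{\mathrm T}C^{\mathrm T}\nu|$. Under (E), $\nu=0$.*

*Proof.* While some nonzero element of $\mathcal N_0$ is supported within the support of the remainder, subtract the largest multiple of it that keeps the remainder nonnegative. Each step shrinks the support. Then do the same with $\mathcal N$. This gives the decomposition.

The support of $\beta$ carries no nonzero element of $\mathcal N$. Under (E\*), the support of $\nu$ carries no nonzero element of $\mathcal N_1$. Both inequalities follow from Lemma 4.1, applied to each such support. Under (E), a reduced element of $\mathcal N$ is zero. ∎

### 4.2 *A bound on multiplier atoms*

The next estimate will compare the optimality conditions at consecutive time steps.

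**Proposition 4.1.** *Let (A) and (E\*) hold, and let $J$ be reduced. Suppose that*

- *$\omega\in\mathcal N$ is supported in $J$;*
- *$\gamma^{\mathrm T}y\ge0$ for every $\gamma\in\mathcal N$ supported in $J$;*
- *$0\le\beta\perp s\ge0$ and $0\le\beta'\perp s'\ge0$.*

*Then, for every $v\in\mathbb R^m$,*

$$
|\omega|+|Rv|\le K\Big(|Rv+B^{\mathrm T}C^{\mathrm T}\omega-D^{\mathrm T}(\beta'-\beta)|+|s'-s-Dv|+|y-CBv|\Big),\tag{5}
$$

*where $K$ depends only on the matrices.*

*Proof.* The admissible tuples form a finite union of polyhedral cones. If the right side of (5) vanishes, then

$$
v^{\mathrm T}Rv=-\omega^{\mathrm T}y+(\beta'-\beta)^{\mathrm T}(s'-s)=-\omega^{\mathrm T}y-\beta'^{\mathrm T}s-\beta^{\mathrm T}s'\le0.
$$

Hence $Rv=0$ and $B^{\mathrm T}C^{\mathrm T}\omega=D^{\mathrm T}(\beta'-\beta)$. Thus $\omega\in\mathcal N_1=\mathcal N_0$, and $\omega=0$ because $J$ is reduced. Apply Lemma 4.1. ∎

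## 5. Optimality in terms of a differential AVI

Consider the DAVI

$$
\begin{aligned}
\dot x&=Ax+Bu+r,\\
\dot\lambda&=-p-Px-Qu-A^{\mathrm T}\lambda+C^{\mathrm T}\mu,\\
D^{\mathrm T}\mu&=q+Q^{\mathrm T}x+Ru+B^{\mathrm T}\lambda,\\
0&\le\mu\perp Cx+Du+f\ge0,
\end{aligned}\tag{6}
$$

with boundary conditions

$$
x(0)=\xi,\quad \lambda(T)=c+Sx(T)-C^{\mathrm T}\omega,\quad \omega\in\mathcal N,\quad \omega^{\mathrm T}(Cx(T)+f)=0.\tag{7}
$$

A *weak solution* $(x,u,\lambda,\mu,\omega)$ has $x,\lambda$ absolutely continuous on $[0,T]$ and $u,\mu$ integrable, and satisfies (7) and, almost everywhere, (6). For $\omega=0$ this is the system of [8]. In general, $\lambda(T)$ is the left limit of a costate that jumps by $C^{\mathrm T}\omega$ at $T$.

**Proposition 5.1.** *Let (A), (B) and (D) hold, and let $(x,u,\lambda,\mu,\omega)$ be a weak solution. Then $(x,u)$ is optimal. If $(\tilde x,\tilde u)$ is any optimal pair, then $\Xi(\tilde x,\tilde u)=\Xi(x,u)$ almost everywhere, and $(\tilde x,\tilde u,\lambda,\mu,\omega)$ is also a weak solution.*

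*Proof.* By (4), $u$ is bounded, and hence so is $D^{\mathrm T}\mu$. For a feasible pair $(\tilde x,\tilde u)$, put $\delta=(\delta_x,\delta_u)=(\tilde x-x,\tilde u-u)$. By (6),

$$
(p+Px+Qu)^{\mathrm T}\delta_x+(q+Q^{\mathrm T}x+Ru)^{\mathrm T}\delta_u=-\frac{d}{dt}(\lambda^{\mathrm T}\delta_x)+\mu^{\mathrm T}(C\tilde x+D\tilde u+f).
$$

Integrating and using (7), we obtain

$$
\begin{aligned}
V(\tilde x,\tilde u)-V(x,u)={}&\omega^{\mathrm T}(C\tilde x(T)+f)+\int_0^T\mu^{\mathrm T}(C\tilde x+D\tilde u+f)\,dt\\
&+\tfrac12\delta_x(T)^{\mathrm T}S\delta_x(T)+\tfrac12\int_0^T\delta^{\mathrm T}\Xi\delta\,dt.
\end{aligned}\tag{8}
$$

All four terms are nonnegative, the first by (2). If $(\tilde x,\tilde u)$ is optimal, all four vanish, which gives the remaining assertions. ∎

For the strongest negative statement we also allow measures as multipliers. Let $(x,u)$ be feasible with $u$ continuous. A *generalized costate* of this pair is a function $\lambda$ of locally bounded variation on $(0,T)$ such that

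$$
\begin{aligned}
d\lambda&=-(p+Px+Qu+A^{\mathrm T}\lambda)\,dt+C^{\mathrm T}dM,\\
D^{\mathrm T}dM&=(q+Q^{\mathrm T}x+Ru+B^{\mathrm T}\lambda)\,dt.
\end{aligned}\tag{9}
$$

Here each $M_j$ is a nonnegative Radon measure on $(0,T)$ that vanishes where the $j$th constraint is strict. No boundary condition is imposed.

Part (I) of the main theorem extends the existence result of [8]. Parts (II) and (III) show that neither of its two hypotheses can be weakened.

**Theorem 5.1.** *Let (A) and (D) hold.*

*(I: Sufficiency) Suppose that (E\*) holds. For all data satisfying (B) for which (1) is feasible, (6)–(7) has a weak solution with $x$, $\lambda$, $Ru$ and $D^{\mathrm T}\mu$ Lipschitz continuous and $u$, $\mu$ bounded. If (E) holds, one can take $\omega=0$.*

*(II: Necessity of (E)) Suppose that (G) holds and (E) fails. There are data satisfying (C), with $p,q,r$ affine in $t$, for which (6)–(7) has a weak solution but has none with $\omega=0$.*

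*(III: Necessity of (E\*)) Suppose that (G) holds and (E\*) fails. There are data satisfying (C), with $p,q,r$ of class $C^\infty$, for which (6)–(7) has no weak solution. Moreover, (1) then has an optimal pair with continuous control that possesses generalized costates, and all of them jump at $T/2$.*

*Proof.* Part (I) is contained in Theorem 7.1 below.

For (II) choose $\nu\in\mathcal N\setminus\mathcal N_0$, and for (III) choose $\nu\in\mathcal N_1\setminus\mathcal N_0$. Put $a=C^{\mathrm T}\nu$, so that $a\notin\mathcal R^\perp$. The set

$$
X\triangleq\{x\mid Cx+Du+f\ge0\text{ for some }u\}
$$

is a polyhedron, and it has nonempty interior by (G). On $X$ we have $a^{\mathrm T}x\ge-\nu^{\mathrm T}f$, so $a^{\mathrm T}x$ has a minimizer $\bar x\in X$. Replace $\nu$ by an optimal dual solution of this linear program. We then have

$$
\nu\in\mathcal N,\qquad C^{\mathrm T}\nu=a,\qquad \nu^{\mathrm T}(C\bar x+f)=0.\tag{10}
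$$

*Proof of (II).* Choose $\bar u$ with $C\bar x+D\bar u+f\ge0$, and let

$$
(x,u)(t)=(1-t/T)(x^{\rm s},u^{\rm s})+(t/T)(\bar x,\bar u).
$$

Take $\xi=x^{\rm s}$, $r=\dot x-Ax-Bu$, $(p,q)=-\Xi(x,u)$ and $c=a-S\bar x$. Then $(x,u,0,0,\nu)$ is a weak solution, so $(x,u)$ is optimal.

Suppose that a weak solution with $\omega=0$ exists. By Proposition 5.1, its multipliers $(\lambda,\mu)$ also serve for $(x,u)$. All constraints are strict for $t<T$, so $\mu=0$. Thus $\dot\lambda=-A^{\mathrm T}\lambda$, $B^{\mathrm T}\lambda=0$ and $\lambda(T)=a$. Repeated differentiation of $B^{\mathrm T}\lambda=0$ gives $a\in\mathcal R^\perp$, a contradiction.

*Proof of (III).* Now $B^{\mathrm T}a\in\operatorname{im}D^{\mathrm T}$. Put $t_0=T/2$.

*Step 1: the active constraints.* Let $I$ index a basis of the row space of $D$, with $I=\emptyset$ if $D=0$. The equations $C_Ix+D_Iu+f_I=0$ determine $Du$. They therefore make the slack $Cx+Du+f$ an affine function $\sigma^I(x)$ of $x$ alone. Its linear part is $C-DF$, where

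$$
F=D_I^{\mathrm T}(D_ID_I^{\mathrm T})^{-1}C_I\qquad(F=0\text{ if }I=\emptyset).
$$

For $x\in X$, a minimal face of the polyhedron of admissible controls is given by such equations. Hence $X$ is the union of the finitely many polyhedra $X_I=\{x\mid\sigma^I(x)\ge0\}$. Since $X$ is the closure of its interior, those $X_I$ with nonempty interior already cover $X$.

Fix one of these that contains $\bar x$, and write $\sigma=\sigma^I$. Let $x^\circ$ be an interior point of $X_I$, and let $J=\{j\mid\sigma_j\equiv0\}\supseteq I$. Then

$$
C_J=D_JF,\qquad \sigma_j(x^\circ)>0\quad\text{for }j\notin J.\tag{11}
$$

Choose $\bar u$ with $C_I\bar x+D_I\bar u+f_I=0$. Choose $\eta$ with $D_I^{\mathrm T}\eta=B^{\mathrm T}a$, and fix $\kappa>|\eta|$.

*Step 2: a trajectory near $t_0$.* For a parameter $b>0$, consider

$$
\begin{aligned}
\dot y&=Ay+Bv+b(t-t_0)(x^\circ-\bar x),\\
\dot\zeta&=-Py-Qv-A^{\mathrm T}\zeta+C_I^{\mathrm T}\pi,\\
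D_I^{\mathrm T}(\pi-\kappa\mathbf 1)&=Q^{\mathrm T}y+Rv+B^{\mathrm T}\zeta,\qquad C_Iy+D_Iv=0.
\end{aligned}\tag{12}
$$

The matrix $D_I$ has full row rank, and $R$ is positive definite on $\ker D_I=\ker D$ by (D). So the last line determines $(v,\pi-\kappa\mathbf 1)$ as a linear function of $(y,\zeta)$.

Solve (12) backward from $(y,\zeta)(t_0-)=(0,0)$ and forward from $(y,\zeta)(t_0+)=(0,a)$. Then

$$
v(t_0\pm)=0,\qquad \dot y(t_0\pm)=0,\qquad \pi(t_0-)=\kappa\mathbf 1,\qquad \pi(t_0+)=\kappa\mathbf 1+\eta.
$$

In particular, $v$ is continuous and $y$ is continuously differentiable. The derivatives $\dot\zeta(t_0\pm)$, and hence $\dot v(t_0\pm)$, do not depend on $b$.

If $j\notin J$ and $\sigma_j(\bar x)=0$, then $\sigma_j(\bar x+y(t))$ and its first derivative vanish at $t_0$. Its one-sided second derivatives are

$$
\nabla\sigma_j^{\mathrm T}B\dot v(t_0\pm)+b\,\sigma_j(x^\circ).
$$

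By (11) we can fix $b$ so large that all these numbers are positive. Then there is $\tau\in(0,T/4)$ such that $\pi>0$ and $\sigma_j(\bar x+y)>0$ for all $j\notin J$ whenever $0<|t-t_0|\le\tau$.

*Step 3: the data.* Choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and supports in $(t_0-\tau,t_0+\tau)$. Let $\chi_1=1$ near $t_0$ and $\chi_2=1$ on the support of $\chi_1$. Set

$$
(x,u)=\chi_2(\bar x+y,\bar u+v)+(1-\chi_2)(x^{\rm s},u^{\rm s}),\qquad \lambda=\chi_1\zeta,\qquad \mu_I=\chi_1\pi,
$$

and $\mu_j=0$ for $j\notin I$. The last line of (6) holds. The constraints outside $J$ are strict for $t\ne t_0$, and all constraints are strict for $|t-t_0|\ge\tau$.

Put $\xi=x^{\rm s}$ and $c=-Sx^{\rm s}$. For $t\ne t_0$, define $r,p,q$ by the first three lines of (6). They are smooth away from $t_0$. By (12), on both sides near $t_0$ they are given by

$$
p=-P\bar x-Q\bar u,\qquad q=\kappa D_I^{\mathrm T}\mathbf 1-Q^{\mathrm T}\bar x-R\bar u,\qquad r=b(t-t_0)(x^\circ-\bar x)-A\bar x-B\bar u.
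$$

Thus $p,q,r\in C^\infty[0,T]$, and $(x,u)$ verifies (C).

By (10), $\lambda$ is a generalized costate, with $M$ equal to $\mu\,dt$ plus an atom $\nu$ at $t_0$. Repeat the calculation of (8) with $\omega=0$, splitting the integral at $t_0$. The only additional term is

$$
a^{\mathrm T}(\tilde x(t_0)-\bar x)=\nu^{\mathrm T}(C\tilde x(t_0)+f)\ge0.
$$

Hence $(x,u)$ is optimal.

*Step 4: the jump cannot be removed.* Let $\lambda'$ be any generalized costate of $(x,u)$, with measure $M'$. Put $e=\lambda'-\lambda$ and $\Delta=M'-M$. Away from $t_0$, only the components of $\Delta$ in $J$ can be nonzero. There (9) and (11) give

$$
C^{\mathrm T}d\Delta=F^{\mathrm T}D^{\mathrm T}d\Delta=F^{\mathrm T}B^{\mathrm T}e\,dt.
$$

So $\dot e=-(A-BF)^{\mathrm T}e$ on each of $(0,t_0)$ and $(t_0,T)$.

For $|t-t_0|>\tau$ we have $\Delta=0$. Hence $\dot e=-A^{\mathrm T}e$ and $B^{\mathrm T}e=0$ there, which gives $e\in\mathcal R^\perp$. This subspace is invariant under $(A-BF)^{\mathrm T}$, so $e(t_0\pm)\in\mathcal R^\perp$. The jump of $\lambda'$ at $t_0$ therefore lies in $a+\mathcal R^\perp$ and is nonzero.

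Finally, by Proposition 5.1, any weak solution of (6)–(7) would supply a continuous generalized costate of $(x,u)$. So there is none. ∎

The converse statements can fail without (G). The system $\dot x=u+r$, $u=0$, $x\ge0$ violates (E\*). Yet for all feasible data one can give the state constraint the multiplier zero and satisfy (6) with the multipliers of $u=0$.

## 6. The relaxed unified QP

We recall the scheme of [8], with simpler indexing. Let $h=T/N$ and $t_i=ih$, and fix $\theta\in[0,1]$. The scheme uses matrices

$$
A(h)=I+hA+\sum_{k\ge2}a_kh^kA^k,\qquad B(h)=hB+\sum_{k\ge1}b_kh^{k+1}A^kB,
$$

with scalar coefficients and series that converge for small $h$. It also uses matrices $E(h),\widehat E(h)$ such that $E(h)/h$ and $\widehat E(h)/h$ tend to the identity. Write

$$
A(h)=I+hA_h,\qquad B(h)=hB_h,\qquad hr^i=\theta E(h)r(t_{i-1})+(1-\theta)\widehat E(h)r(t_i).
$$

We need only the following properties, which hold under (B):

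$$
\begin{gathered}
A_h=A+O(h),\qquad B_h=B+O(h),\qquad A_h\mathcal R\subseteq\mathcal R,\qquad \operatorname{im}B_h\subseteq\mathcal R,\\
r^{i+1}-r^i=O(h),\qquad \max_i|r^i-r(t_i)|\to0.
\end{gathered}
$$

The discrete constraints are $x^0=\xi$ and, for $1\le i\le N$,

$$
x^i=x^{i-1}+h(A_hx^{i-1}+B_hu^i+r^i),\qquad s^i\triangleq Cx^i+Du^i+f+\rho\mathbf 1\ge0.\tag{13}
$$

Let $\rho_h$ be the least $\rho\ge0$ for which (13) is feasible, and put $x_\theta^i=\theta x^{i-1}+(1-\theta)x^i$. The quadratic program $(\widehat{\rm QP}^h)$ minimizes

$$
V_h\triangleq c^{\mathrm T}x^N+\tfrac12(x^N)^{\mathrm T}Sx^N+h\sum_{i=1}^N\Big[p(t_i)^{\mathrm T}x_\theta^i+q(t_i)^{\mathrm T}u^i+\tfrac12(x_\theta^i,u^i)^{\mathrm T}\Xi(x_\theta^i,u^i)\Big]
$$

subject to (13) with $\rho=\rho_h$.

### 6.1 *Feasibility*

Let $z^i$ solve the difference equation in (13) with zero control and $z^0=\xi$.

**Proposition 6.1.** *Let (B) and (E\*) hold, and let (1) be feasible. For small $h$, the number $\rho_h$ is the least $\rho\ge0$ such that*

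$$
\nu^{\mathrm T}(Cz^i+f+\rho\mathbf 1)\ge0\qquad\text{for all }\nu\in\mathcal N_0,\ 1\le i\le N.\tag{14}
$$

*Moreover, $\rho_h\to0$, and $(\widehat{\rm QP}^h)$ has a feasible point with $|x^i|+|u^i|\le K$.*

*Proof.* Every discrete trajectory has $x^i-z^i\in\mathcal R$, so (13) implies (14). Let $\rho$ be the least nonnegative number satisfying (14).

Let $\dot z=Az+r$ with $z(0)=\xi$. A feasible trajectory of (1) differs from $z$ by elements of $\mathcal R$. Hence (2) gives $\nu^{\mathrm T}(Cz(t)+f)\ge0$ for $\nu\in\mathcal N_0$. Consequently

$$
\rho\le\max_i|C(z^i-z(t_i))|\to0.
$$

It remains to construct a bounded solution of (13) for this $\rho$. Suppose that $x^{i-1}$ has been constructed. It satisfies

$$
\nu^{\mathrm T}(Cx^{i-1}+f+\rho\mathbf 1)\ge0\qquad\text{for all }\nu\in\mathcal N,\tag{15}
$$

by (2) if $i=1$ and by (13) otherwise. Put $W=1+|x^{i-1}|$. We must solve

$$
(D+hCB_h)u+w\ge0,\qquad w\triangleq C\big(A(h)x^{i-1}+hr^i\big)+f+\rho\mathbf 1.
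$$

By the separation theorem, a solution with $|u|\le KW$ exists provided that

$$
\mu^{\mathrm T}w\ge-KW|d|\quad\text{for all }\mu\ge0,\qquad\text{where }d\triangleq(D+hCB_h)^{\mathrm T}\mu.\tag{16}
$$

Split $\mu=\nu_0+\nu+\beta$ by Lemma 4.3. Then $d=D^{\mathrm T}\beta+hB_h^{\mathrm T}C^{\mathrm T}(\nu+\beta)$. Since $\Pi D^{\mathrm T}=0$, that lemma gives

$$
h|\nu|\le K(|d|+h^2|\nu|+h|\beta|),\qquad |\beta|\le K(|d|+h|\nu|+h|\beta|).
$$

For small $h$, the first inequality gives $h|\nu|\le K(|d|+h|\beta|)$. Substituting this into the second yields $h|\nu|+|\beta|\le K|d|$.

Now $\nu_0^{\mathrm T}w\ge0$ by (14), $\nu^{\mathrm T}w\ge-KWh|\nu|$ by (15), and $\beta^{\mathrm T}w\ge-KW|\beta|$. This proves (16). The resulting controls satisfy $|u^i|\le K(1+|x^{i-1}|)$, and the discrete Gronwall inequality bounds the trajectory. ∎

In particular, $\rho_h$ can be computed from $N$ independent linear programs whose size does not depend on $h$.

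### 6.2 *Solvability*

**Proposition 6.2.** *Let (A), (B), (D) and (E\*) hold, and let (1) be feasible. For small $h$, $(\widehat{\rm QP}^h)$ has an optimal solution, and every optimal solution satisfies $\max_i|x^i|\le K$.*

*Proof.* For a feasible point put

$$
e_i=\big[(x_\theta^i,u^i)^{\mathrm T}\Xi(x_\theta^i,u^i)\big]^{1/2},\qquad \mathcal E=\Big(h\sum_ie_i^2\Big)^{1/2}.
$$

By (A), $|Q^{\mathrm T}x_\theta^i+Ru^i|\le Ke_i$. So (3) gives $|u^i|\le K(1+|x^{i-1}|+|x^i|+e_i)$. The Gronwall and Cauchy–Schwarz inequalities yield

$$
\max_i|x^i|+h\sum_i|u^i|\le K(1+\mathcal E),\qquad\text{and hence}\qquad V_h\ge\tfrac12\mathcal E^2-K(1+\mathcal E).
$$

The feasible sublevel sets are therefore compact. Proposition 6.1 bounds the optimal value above, uniformly in $h$, and so bounds $\mathcal E$ at every optimal solution. ∎

## 7. Convergence analysis

In Sections 7.1 and 7.2 we assume (A), (B), (D), (E\*) and the feasibility of (1), and we take $h$ sufficiently small.

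### 7.1 *Key bounds for the multipliers*

Fix any optimal solution of $(\widehat{\rm QP}^h)$, and put $g^i=p(t_i)+Px_\theta^i+Qu^i$. Write $h\mu^i$ for the multiplier of $s^i\ge0$. The Karush–Kuhn–Tucker conditions are $0\le\mu^i\perp s^i\ge0$ and

$$
D^{\mathrm T}\mu^i=q(t_i)+Q^{\mathrm T}x_\theta^i+Ru^i+B_h^{\mathrm T}\lambda^i,\tag{17}
$$

$$
\lambda^{i+1}-\lambda^i=hC^{\mathrm T}\mu^i-h\big[A_h^{\mathrm T}\lambda^{i+1}+(1-\theta)g^i+\theta g^{i+1}\big]\qquad(i<N),\tag{18}
$$

$$
\lambda^N=c+Sx^N+h(1-\theta)g^N-hC^{\mathrm T}\mu^N.\tag{19}
$$

We may take every $\mu^i$ reduced. Indeed, delete the component $\nu_0$ of Lemma 4.3 from each $\mu^i$, and recompute the $\lambda^i$ backward from (19) and (18). They change by elements of $\mathcal R^\perp$, which $B_h^{\mathrm T}$ annihilates. Thus (17) and complementarity are preserved. For reduced multipliers, Lemma 4.3 gives $\mu^i=\nu^i+\beta^i$.

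**Proposition 7.1.** *For reduced multipliers,*

$$
|u^i|+|\lambda^i|+|\beta^i|\le K\quad(i\le N),\qquad h|\nu^N|\le K,
$$

$$
|\nu^i|\le K,\qquad |\lambda^{i+1}-\lambda^i|+|R(u^{i+1}-u^i)|\le Kh\quad(i<N).
$$

*Proof.* Put $\Lambda_i=1+|\lambda^i|$. Proposition 6.2, (4), (17) and Lemma 4.3 give

$$
|u^i|+|g^i|+|\beta^i|+h^{-1}|x^i-x^{i-1}|\le K\Lambda_i.\tag{20}
$$

Fix $i$, and let $J$ be the support of $\mu^i$. For $\gamma\in\mathcal N$ supported in $J$, the numbers $\gamma^{\mathrm T}(Cx^j+f+\rho_h\mathbf 1)$ are nonnegative for $0\le j\le N$ and vanish for $j=i$. Hence

$$
\gamma^{\mathrm T}C(x^j-x^i)\ge0\qquad(0\le j\le N).\tag{21}
$$

We apply Proposition 4.1 with $\omega=h\nu^i$ and $(\beta,s)=(\beta^i,s^i)$.

If $i<N$, take

$$
v=u^{i+1}-u^i,\qquad(\beta',s')=(\beta^{i+1},s^{i+1}),\qquad y=h^{-1}C(x^{i+1}-2x^i+x^{i-1}).
$$

The hypothesis on $y$ follows from (21). Write $\Lambda=\Lambda_i+\Lambda_{i+1}$. By (18) and (20), $\lambda^{i+1}-\lambda^i=C^{\mathrm T}\omega+O(h\Lambda)$. Subtracting consecutive instances of (17) and of (13) gives

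$$
\begin{aligned}
Rv+B^{\mathrm T}C^{\mathrm T}\omega-D^{\mathrm T}(\beta'-\beta)&=O(h\Lambda+h|\omega|),\\
s'-s-Dv&=C(x^{i+1}-x^i)=O(h\Lambda),\\
y-CBv&=C\big[A_h(x^i-x^{i-1})+(B_h-B)v+r^{i+1}-r^i\big]=O(h\Lambda).
\end{aligned}
$$

Insert these into (5) and absorb the term $h|\omega|$. We obtain

$$
h|\nu^i|+|R(u^{i+1}-u^i)|+|\lambda^{i+1}-\lambda^i|\le Kh(\Lambda_i+\Lambda_{i+1}).\tag{22}
$$

If $i=N$, take

$$
v=-u^N,\qquad(\beta',s')=(0,0),\qquad y=h^{-1}C(x^{N-1}-x^N).
$$

Again (21) gives the hypothesis on $y$. By (19), $\lambda^N=-C^{\mathrm T}\omega+O(1+h\Lambda_N)$. By (17) and (13), the three residuals in (5) are, in order, $O(1+h\Lambda_N+h|\omega|)$, $O(1)$ and $O(1+h\Lambda_N)$. Therefore $|\omega|+\Lambda_N\le K(1+h\Lambda_N)$, and so $h|\nu^N|+\Lambda_N\le K$.

Finally, (22) gives $\Lambda_i\le(1+Kh)\Lambda_{i+1}$. All $\Lambda_i$ are thus bounded, and (20) and (22) complete the proof. ∎

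### 7.2 *The main convergence theorem*

Let $x^h$ and $\lambda^h$ be piecewise linear, with $x^h(t_i)=x^i$, $\lambda^h(t_{i-1})=\lambda^i$ and $\lambda^h(T)=\lambda^N$. On the $i$th time interval put $u^h=u^i$ and $\mu^h=\mu^i$, except that $\mu^h=\beta^N$ on the last one. Put $\omega^h=h\nu^N$.

**Theorem 7.1.** *Let (A), (B), (D) and (E\*) hold, and let (1) be feasible. For each small $h$, take any optimal solution of $(\widehat{\rm QP}^h)$ with reduced multipliers.*

*(a) Every sequence $h\downarrow0$ has a subsequence along which $x^h$, $\lambda^h$, $Ru^h$ and $D^{\mathrm T}\mu^h$ converge uniformly, $u^h$ and $\mu^h$ converge weak-star in $L^\infty$, and $\omega^h$ converges.*

*(b) Every such limit is a weak solution of (6)–(7) with the regularity stated in Theorem 5.1(I). Under (E), it has $\omega=0$.*

*(c) Without passing to a subsequence, $\Xi(x^h,u^h)$ converges uniformly and the optimal values converge to that of (1). If $R$ is positive definite, then $(x^h,u^h)$ converges uniformly to the unique optimal pair.*

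*Proof.* By Proposition 7.1, all these quantities are bounded, and $x^h,\lambda^h$ have a common Lipschitz constant. The jumps of the step functions $Ru^h$ and $D^{\mathrm T}\mu^h$ are $O(h)$, the latter by (17). These functions are therefore within $O(h)$ of functions with a common Lipschitz constant. The Arzelà–Ascoli and Banach–Alaoglu theorems give (a) and the stated regularity.

The linear equations and inequalities in (13) and (17)–(19), and the inequality $\mu^h\ge0$, pass to the limit; the difference equations are used in summed form. Discrete complementarity gives

$$
\int_0^T\big[(\mu^h)^{\mathrm T}(Cx^h+f)+(D^{\mathrm T}\mu^h)^{\mathrm T}u^h\big]dt=O(h+\rho_h).
$$

Each product has one uniformly convergent factor. Hence $\int_0^T\mu^{\mathrm T}(Cx+Du+f)\,dt=0$, and the nonnegative integrand vanishes almost everywhere. Also $\omega^h\in\mathcal N$ and $(\omega^h)^{\mathrm T}(Cx^N+f+\rho_h\mathbf 1)=0$, which gives the last two conditions in (7). Under (E), $\omega^h=0$ by Lemma 4.3. This proves (b).

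By (A), $\ker R\subseteq\ker Q$, so $Qu^h$ is a fixed linear function of $Ru^h$. Thus $\Xi(x^h,u^h)$ converges uniformly along the subsequences in (a). It follows that $V_h=V(x^h,u^h)+O(h)$ converges to $V(x,u)$. By Proposition 5.1, neither limit depends on the subsequence.

If $R$ is positive definite, the difference of two optimal pairs satisfies $\delta_u=-R^{-1}Q^{\mathrm T}\delta_x$. Then $\delta_x$ solves a homogeneous linear differential equation with $\delta_x(0)=0$, so the pairs coincide. This proves (c). ∎

### 7.3 *A wrong limit in the absence of (E\*)*

**Proposition 7.2.** *There is a problem with constant integer data, satisfying (A)–(D) with $R$ the identity, that has the following properties. The DAVI has a polynomial weak solution with $\omega=0$. For every scheme of Section 6 and every $h$, we have $\rho_h=0$ and the discrete optimal solution is unique. Nevertheless, $x^h$ converges uniformly to a nonoptimal trajectory.*

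*Proof.* Minimize $\frac12\int_0^1|u|^2dt$ subject to $\dot x=u\in\mathbb R^6$, $\xi=(1,1,1,0,0,0)$ and

$$
\begin{gathered}
u_1=-1,\qquad u_2=-2x_1,\qquad u_3=-3x_2,\qquad u_5=x_4,\\
0\le u_4\le x_6,\qquad x_4\ge x_2-x_1,\qquad 2x_5+x_3\le3x_1.
\end{gathered}
$$

Each equality is written as two inequalities.

In continuous time, $x_k=(1-t)^k$ for $k=1,2,3$. The last constraint gives $x_5(1)\le0$. Since $\ddot x_5=u_4\ge0$ and $x_5(0)=\dot x_5(0)=0$, it forces $u_4=x_4=x_5=0$. The only remaining restriction is $x_6\ge0$. So the unique optimal pair has $u_6=x_6=0$.

Give the four constraints in the second line the multiplier zero, and put $\lambda_3=\cdots=\lambda_6=0$. Solve

$$
\dot\lambda_2=3u_3,\qquad \dot\lambda_1=2(u_2+\lambda_2),\qquad \lambda_1(1)=\lambda_2(1)=0.
$$

Assign the net multiplier $u_j+\lambda_j$ to the equality for $u_j$, writing it as a difference of two polynomials that are nonnegative on $[0,1]$. This is a polynomial weak solution with $\omega=0$.

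Since $A$, $P$, $Q$, $p$ and $r$ vanish, all the schemes coincide, and $x^i=x^{i-1}+hu^i$. Take $\rho=0$ and write $\tau_i=1-t_i$. Summation gives

$$
x_1^i=\tau_i,\qquad x_2^i=\tau_i^2+ht_i,\qquad x_3^i=\tau_i^3+3ht_i\tau_i-2h^2t_i.
$$

At $i=N$, the two state constraints read $x_4^N\ge h$ and $x_5^N\le h^2$. But $x_5^N=h\sum_ix_4^i$ and $x_4^i\ge0$. Hence $x_4^i=0$ for $i<N$ and $x_4^N=h$. So $u_4^N=1$, which forces $x_6^N\ge1$.

These values also satisfy the state constraints for $i<N$, because

$$
x_2^i-x_1^i=t_i(h-\tau_i)\le0,\qquad x_3^i\le\tau_i(\tau_i^2+3t_i)\le3\tau_i.
$$

Thus $\rho_h=0$. It remains to minimize $\frac h2\sum_i(u_6^i)^2$ subject to $x_6^i\ge0$ and $x_6^N\ge1$. The unique solution is $u_6^i=1$. Therefore $x_6^h(t)=t$ for every $h$, while the other components of $x^h$ converge to their optimal values. The cost of the limit exceeds the optimal value by $1/2$. ∎

By Theorem 7.1, this problem violates (E\*).

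## 8. Concluding remarks

Under (A), (D) and (G), condition (E) is necessary and sufficient for the DAVI of [8] to be solvable for all feasible Lipschitz data. If a jump of the costate at $T$ is allowed, the exact condition becomes (E\*), and the unified scheme still converges. Restricting the data to $C^\infty$ changes neither criterion.

Two questions remain. When (G) fails, the conditions are still sufficient, but exact criteria would have to account for the implicit equality constraints. Also, Proposition 7.2 shows that (E\*) cannot simply be dropped from the convergence theorem, but we have not characterized the systems for which the states and controls alone always converge.
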